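# Inexact regularized Newton method with doubly logarithmic arithmetic complexity for convex polynomials of arbitrary degree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a deterministic method that minimizes a convex polynomial of degree $d$ in $n$ variables to relative accuracy $\varepsilon$ with $(nd)^{O(1)}\log\log(1/\varepsilon)$ evaluations of the function and its gradient, and as many exact arithmetic operations. The method is given a ball containing a minimizer and a bound on the variation of the objective there, and accuracy is measured relative to this bound. It needs no second order sufficient condition, no error bound and no access to the coefficients. The result extends to convex functions that are uniformly close to a polynomial on a larger ball. As consequences, the sign of the infimum of a convex polynomial, with the degree given in unary as part of the input, can be decided in polynomial time with a PosSLP oracle, and a restarted method converges locally superlinearly for convex functions with growth of order $d$ and a Lipschitz $d$th derivative.

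**Keywords:** *Unconstrained optimization, convex polynomial, inexact Newton method, regularization, degenerate minimizer, arithmetic complexity.*

## 1. INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

for a convex differentiable function $f$, with solution set $\mathcal S$ and optimal value $f^*$. Near a solution with positive definite Hessian, Newton's method reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ steps. Regularized Newton methods keep this speed under the weaker local error bound $\operatorname{dist}(x,\mathcal S)=O(\|\nabla f(x)\|)$ [1, 2]. Nguyen and Tran [3] showed that it also survives when the linear systems are solved approximately, for example by conjugate gradients. Their aim was rapid convergence on degenerate problems at a low cost per iteration.

The error bound is still a regularity assumption. For $C^2$ functions it says that $\mathcal S$ is a manifold and that the Hessian is positive definite on its normal spaces [4]. It can be relaxed to a limited range of Hölderian bounds [5], but already on $x^4$ a regularized Newton step removes at most one third of the error. Tensor methods of high enough order converge superlinearly on uniformly convex functions [6], but each step must minimize a regularized Taylor polynomial in $n$ variables. Deflation restores quadratic convergence near isolated complex roots [7], but the system can double in size at each stage. All these rates are local, on a neighborhood that depends on the conditioning of the problem.

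Convex polynomials are the natural class on which to ask whether regularity is needed at all. Slot, Steurer and Wiedmer [8] proved that they can be minimized in time polynomial in the input size and $\log(1/\varepsilon)$, for arbitrary degree. Linear rates are also known for convex quartics [9] and for $\ell_p$-regression [10]. Renegar's algorithm for general polynomial problems [11] has arithmetic cost proportional to $\log\log(1/\varepsilon)$, but exponential in $n$. Ye [12] obtained a doubly logarithmic bound, polynomial in $n$, for a quadratic function on a ball.

In this paper we prove that

$$(nd)^{O(1)}\log\log(1/\varepsilon)$$

evaluations of $(f,\nabla f)$ and arithmetic operations suffice for every convex polynomial of degree $d$. Here $\varepsilon$ is relative to a given bound on the variation of $f$ on a given ball containing a minimizer. The estimate is global and contains no condition number. The exponent is absolute, although $f$ may have $\binom{n+d}{d}$ coefficients. We know of no earlier bound that is polynomial in both $n$ and $d$ and sublogarithmic in $1/\varepsilon$. For comparison, general convex functions require on the order of $n\log(1/\varepsilon)$ evaluations at high accuracy [13]. We count exact operations at unit cost, not bit operations.

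The method rests on the following observation. If a convex polynomial has degree $m\ge2$ in a direction $p$, then its $(m-1)$th derivative along $p$ is an affine function of the base point. For suitable conjugate directions, these derivatives give a triangular linear system for the minimizer. We prove an approximate version of this statement at every scale, away from polynomially many transition scales. An adaptive step length passes each transition in doubly logarithmic time.

Several ingredients have earlier sources. Applying Newton's method to a higher derivative is classical for clusters of roots in one variable [14]. The anisotropic shape of a convex function near a point of finite type was described in [15, 16], and Lemma 4 is a version of that description which is uniform over scales. Our rounding procedure is the polar form of a construction of Betke and Henk [17]. Dividing a path into few regular pieces is an idea used by Vavasis and Ye [18] in linear programming.

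Section 2 describes the algorithm. Section 3 analyzes it and ends with the main result, Theorem 7. Section 4 gives the consequences, and Section 5 concludes.

## 2. NOTATION AND ALGORITHM DESCRIPTION

**Notation.** The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $B(x,r)$ is a closed ball. Logarithms have base 2. An *operation* is one of $+,-,\times,\div$, a comparison, or an evaluation of $(f,\nabla f)$. Constants in $O(\cdot)$ are absolute.

The data are an integer $d\ge2$, a point $x_0$, and numbers $R,\Delta>0$, $\beta\ge1$ and $0<\varepsilon\le1/4$. Their meaning is given in Assumptions 1 and 2 below. After replacing $f$ by $f(x_0+R\,\cdot)/\Delta$, we have $x_0=0$ and $R=\Delta=1$. We work with the regularized function

$$F(x)=f(x)+\theta\|x\|^2,\qquad \theta=\varepsilon/2,$$

whose unique minimizer is denoted by $x^*$. Put

$$N=(nd)^\gamma,\qquad M=N^2,\qquad \lambda_j=2^{-2^j},$$

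where $\gamma$ is a sufficiently large absolute integer. Let $J$ be the first index with $\lambda_J\le\theta/\beta$. The numbers $\lambda_0,\dots,\lambda_J$ are computed by squaring and stored. Each iteration uses one of them, denoted by $\lambda$.

For $t>0$, define

$$D_x(h)=F(x+h)+F(x-h)-2F(x),\qquad S(x,t)=\{h: D_x(h)\le t\}.$$

The set $S(x,t)$ is the unit ball of a norm $\|\cdot\|_{x,t}$, which replaces the Hessian norm. By convexity,

$$S(x,t)\subset S(x,t')\subset (t'/t)\,S(x,t)\qquad(t\le t'). \tag{2}$$

**Procedure Frame$(x,t,E)$.** The input $E$ is an invertible matrix. For $i=1,\dots,n$, do the following.

- Let $h$ be column $i$ of $E$. For $k=1,\dots,i-1$, replace $h$ by $h-(a_k^\top h)e_k$.
- Multiply or divide $h$ repeatedly by $\lambda$ until $D_x(h)\le t<D_x(h/\lambda)$.
- Set $e_i=h$ and $a_i=\nabla D_x(h/\lambda)\big/\big(h^\top\nabla D_x(h/\lambda)\big)$.

The output is the matrix $[e_1,\dots,e_n]$.

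**The Newton direction.** Let $E,E'$ be frames at $x$ for two different levels. Gaussian elimination with complete pivoting, followed by a reordering, gives

$$E^{-1}E'=X\Omega Y,\qquad \Omega=\operatorname{diag}(\omega_i),\quad |\omega_1|\ge\dots\ge|\omega_n|. \tag{3}$$

Up to permutations, $X$ and $Y$ are unit triangular with entries in $[-1,1]$. Hence they and their inverses have norm at most $n2^n$. Let $b_i$ be column $i$ of $EX$. Choose $m_i\in\{2,\dots,d\}$ to minimize $\max\{y,1/y\}$, where $y=|\omega_i|^{m_i}\lambda^M$.

For $i=1,\dots,n$, set

$$p_i=\Pi_{i-1}\cdots\Pi_1b_i,\qquad\text{where}\quad \Pi_k=I-\frac{p_kg_k^\top}{g_k^\top p_k}. \tag{4}$$

Then interpolate $r\mapsto(F,\nabla F)(x+rp_i)$ at $r=0,1,\dots,d$ by a polynomial of degree at most $d$, and let $(c_i,g_i)$ be its coefficient of $r^{m_i-1}$. By construction, $g_k^\top p_i=0$ for $k<i$. The Newton direction $h$ solves

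$$g_i^\top h=-c_i\qquad(i=1,\dots,n), \tag{5}$$

which is a triangular system in the basis $(p_i)$. If some $g_i^\top p_i$ vanishes, we take $h=0$.

For a quadratic function and $m_i=2$, this is the method of conjugate directions [19] applied to the Newton equation. For $(x_1+x_2)^2+x_2^4$, with the standard basis and $(m_1,m_2)=(2,4)$, system (5) reads $h_1+h_2=-(x_1+x_2)$, $h_2=-x_2$. It finds the degenerate minimizer in one step.

> **Algorithm 1.** Start with $x=0$, $t=1$, $E=I$ and $j=J$.
>
> 1. If $t=\theta$, return $x$.
> 2. Set $\lambda=\lambda_j$, $E\leftarrow\mathrm{Frame}(x,t,E)$ and $E'=\mathrm{Frame}(x,\lambda^{-M}t,E)$.
> 3. Compute $h$ from (3)–(5). Let $x^+$ be whichever of $x$ and $x+h$ has the smaller value of $F$. Set $t^+=\max\{\lambda^Nt,\theta\}$ and $E^+=\mathrm{Frame}(x^+,t^+,E)$.
> 4. The iteration *succeeds* if
> $$\|(E^+)^\top\nabla F(x^+)\|_\infty\le\lambda^Nt^+. \tag{6}$$
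> In that case set $(x,t,j)\leftarrow(x^+,t^+,j+1)$. If it fails and $j>0$, set $j\leftarrow j-1$. If it fails and $j=0$, use inner iterations to find a new $x$ with $F(x)-F(x^*)\le t/2$, and set $t\leftarrow\max\{t/2,\theta\}$.
> 5. Return to Step 1.

The number $t$ is an upper bound on the optimality gap, and test (6) certifies the new bound. The inner iterations are ellipsoid steps, specified in the proof of Lemma 3.

## 3. COMPLEXITY ANALYSIS OF THE ALGORITHM

We state the hypotheses in the original variables.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $B(x_0,R)$ contains a minimizer. Moreover, $f(x_0)-f^*\le\Delta$, and $f-f^*\le\beta\Delta$ on $B(x_0,R)$.

**Assumption 2.** There is a polynomial $P$ of degree at most $d$ such that $|f-P|\le\varepsilon\Delta/8$ on $B(x_0,6R/\sqrt\varepsilon)$.

The polynomial $P$ need not be convex, and the algorithm does not know it.

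From now on we use the normalized variables. Since $f^*+\theta\|x^*\|^2\le F(x^*)\le f^*+\theta$, we have $\|x^*\|\le1$. Put

$$u(h)=F(x^*+h)-F(x^*),\qquad K_t=\{u\le t\},\qquad \widehat K_t=\operatorname{conv}(K_t\cup-K_t).$$

Let $\hat u(h)=P(x^*+h)+\theta\|x^*+h\|^2-F(x^*)$, with homogeneous parts $\hat u_0,\dots,\hat u_d$. Since $u(h)\ge\theta\|h\|^2$ and $1+3\sqrt{2/\varepsilon}\le6/\sqrt\varepsilon$, Assumption 2 gives

$$|u-\hat u|\le\theta/4\quad\text{on }3\widehat K_1. \tag{7}$$

Finally, set $L=\log(1/\theta)\ge3$, $C=3\cdot18^d$ and

$$\nu_\sigma(h)=\max_{1\le k\le d}\big(2^\sigma|\hat u_k(h)|\big)^{1/k}.$$

We use V. Markov's inequality [20] in the following form. If a univariate polynomial of degree at most $d$ is bounded by 1 in modulus on $[0,1]$, then the moduli of its coefficients sum to at most $6^d$. Applied in each variable, it shows that a polynomial of degree at most $d$ bounded by 1 on $[0,1]^n$ has coefficients of modulus at most $6^{nd}$.

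The first lemma compares the sets just introduced.

**Lemma 1.** *Let $\sigma\in[0,L]$, $t=2^{-\sigma}$ and $x-x^*\in K_t$. Then $u\le Ct$ on $3\widehat K_t$, and*

$$\{\nu_\sigma\le\tfrac14\}\subset K_t\subset\{\nu_\sigma\le C\},\qquad \tfrac1C\widehat K_t\subset K_t,\qquad \tfrac1{2C}\widehat K_t\subset S(x,t)\subset3\widehat K_t .$$

*Proof.* Let $h\in K_t$. By (7), $|\hat u(rh)|\le2t$ for $0\le r\le1$, so $\sum_k|\hat u_k(h)|\le2\cdot6^dt$. This gives $\nu_\sigma(h)\le C$ and, by (7) again, $u(\pm3h)\le Ct$. Convexity then yields $u\le Ct$ on $3\widehat K_t$ and $\widehat K_t/C\subset K_t$.

If $\nu_\sigma(h)\le1/4$, then $|\hat u(rh)|\le t/4+t/3$ for $0\le r\le1$. At a point with $u=t$, we have $\hat u\ge3t/4$. Thus the segment $[0,h]$ contains no such point, and $h\in K_t$.

Write $y=x-x^*$. If $h\in\widehat K_t$, then $y\pm h\in3\widehat K_t$. Hence $D_x(h)\le2Ct$ and $h/(2C)\in S(x,t)$. Conversely, if $h\in S(x,t)$, then $u(y\pm h)\le3t$. Hence $y\pm h\in3K_t$ and $h\in3\widehat K_t$. □

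We say that $E$ has *distortion at most $k$* at $(x,t)$ if $\lambda^k\|c\|_1\le\|Ec\|_{x,t}\le\lambda^{-k}\|c\|_1$ for all $c$.

**Lemma 2.** *For any $x$ and $t>0$, the output $\widetilde E$ of $\mathrm{Frame}(x,t,E)$ satisfies*

$$\lambda^{2n}\|c\|_1\le\|\widetilde Ec\|_{x,t}\le\|c\|_1\qquad(c\in\mathbb R^n). \tag{8}$$

*If $E$ has distortion at most $k$, the procedure takes $(n+k+1)^{O(1)}$ operations.*

*Proof.* The upper bound holds because $e_i\in S(x,t)$. Let $g=\nabla D_x(e_i/\lambda)$ and $y\in S(x,t)$. Convexity gives $g^\top(\pm y-e_i/\lambda)<0$. Thus $g^\top e_i>0$ and $|a_i^\top y|\le1/\lambda$.

By construction, $a_i^\top e_i=1$ and $a_i^\top e_l=0$ for $l>i$. So if $y=\widetilde Ec\in S(x,t)$, then $|c_i|\le\lambda^{-1}(1+\sum_{l<i}|c_l|)$. Therefore $\|c\|_1\le(1+1/\lambda)^n\le\lambda^{-2n}$, which proves (8).

Before scaling, $h$ is column $i$ of $E$ plus a combination of earlier columns, so $\|h\|_{x,t}\ge\lambda^k$. Each projection increases this norm by a factor of at most $1+1/\lambda$, so $\|h\|_{x,t}\le\lambda^{-k-2n}$. Hence $O(k+n)$ scalings suffice for each column. □

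We can now check correctness and the cost of one iteration.

**Lemma 3.** *At the start of every iteration, $\theta\le t\le1$ and $x-x^*\in K_t$. Each iteration takes $(nd)^{O(1)}$ operations.*

*Proof.* The first claim holds initially, because $F(0)-F(x^*)\le f(0)-f^*\le1$.

Suppose that (6) holds but $\hat t:=u(x^+-x^*)>t^+$. Then $\theta\le\hat t\le1$, and Lemma 1 gives $D_{x^+}(x^*-x^+)\le C\hat t$. Hence $y=\frac{t^+}{C\hat t}(x^*-x^+)$ belongs to $S(x^+,t^+)$. Convexity, (6) and (8) give

$$t^+/C\le|\nabla F(x^+)^\top y|\le\lambda^{N-2n}t^+ .$$

This is false for large $\gamma$. So successful iterations preserve the claim.

For the inner iterations we use a standard property of the ellipsoid method in its rational form [13, 21]. If a sublevel set of a convex function contains a ball of radius $r$ lying in $B(0,\rho)$, then the best point found after a number of operations polynomial in $n$ and $\log(\rho/r)$ belongs to that sublevel set. We apply this to $c\mapsto F(x+Ec)$, with $\lambda=1/2$. By Lemma 1 and (8), its minimizer $c^*$ satisfies $\|c^*\|_1\le2C4^n$, and the gap is at most $t/2$ whenever $\|c-c^*\|_1\le1/(6C)$. So the inner iterations reach their goal in $(nd)^{O(1)}$ operations.

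It remains to bound the distortion of the inputs to Frame. Initially,

$$\sqrt{2\theta}\,\|h\|\le\|h\|_{0,1}\le3\beta\|h\|$$

and $\lambda\le\theta/\beta$, so $I$ has distortion $O(n)$. Every later input is a frame computed in the same or the preceding iteration, at some pair $(x,t)$ and with a parameter at least $\lambda^2$. The new center also lies in $x^*+K_t$, so moving to it changes the norm by a factor $2^{O(d)}$, by Lemma 1. The level changes by a factor of at most $\lambda^{-2M}$, and (2) applies. All distortions are therefore $(nd)^{O(1)}$, and Lemma 2 bounds the cost. The remaining work is linear algebra and univariate interpolation. □

In the next three lemmas, $\Lambda$ denotes a number of the form $\lambda^{-(nd)^c}$. The absolute constant $c$ may change between occurrences, but it **does not depend on $\gamma$**. Since $\lambda\le1/2$, factors such as $6^{nd}$, the number of monomials, and $\Lambda^{nd}$ are absorbed by $\Lambda$. We write $A\asymp A'$ when $A/\Lambda\le A'\le\Lambda A$. Put

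$$\eta=\lambda^{M/d^3}.$$

Only finitely many constants $c$ occur, and we fix $\gamma$ so large that each of them satisfies

$$\Lambda\sqrt\eta\le\lambda^{2N}. \tag{9}$$

The following lemma shows that, away from a few levels, the sets $K_t$ shrink at fixed rates along fixed axes.

**Lemma 4.** *There is a set $T\subset[1,L-1]$ of $(nd)^{O(1)}$ points with the following property. Let $t=2^{-\tau}$ with $\tau\in[0,L]$, let $\lambda=2^{-s}$ with $s\ge1$, and suppose that*

$$\operatorname{dist}(\tau,T)>Ms. \tag{10}$$

*Then $\theta\le\lambda^Mt$ and $\lambda^{-M}t\le1$. Moreover, there are an invertible matrix $U$ and integers $1\le\mu_1\le\dots\le\mu_n\le d$ such that, with $w_i=1/\mu_i$ and $\Gamma=\operatorname{diag}(\lambda^{-Mw_i})$,*

$$\nu_{\tau+kMs}(Uz)\asymp\|\Gamma^kz\|\qquad(z\in\mathbb R^n,\ k=-1,0,1). \tag{11}$$

*Proof.* Apply John's ellipsoid theorem to $\widehat K_{2^{-\sigma}}$ and use Lemma 1. For each $\sigma\in[0,L]$, this gives a Euclidean norm $|\cdot|_\sigma$ with

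$$\big|\log|h|_\sigma-\log\nu_\sigma(h)\big|\le\kappa/n\qquad(h\ne0),$$

where $\kappa=O(n(d+\log n))$. Let $v(\sigma)$ be half the logarithm of the determinant of its Gram matrix. For $h\neq0$, the function $\sigma\mapsto\log\nu_\sigma(h)$ is convex and piecewise linear, with slopes in $\{1,1/2,\dots,1/d\}$. In particular,

$$|v(\sigma)-v(\sigma')|\le n|\sigma-\sigma'|+2\kappa. \tag{12}$$

Given $\sigma_-<\sigma_+$ in $[0,L]$, choose a basis $(q_i)$ of determinant 1 that is orthogonal for both $|\cdot|_{\sigma_-}$ and $|\cdot|_{\sigma_+}$. Put $\chi_i(\sigma)=\log\nu_\sigma(q_i)$. Hadamard's inequality, which is an equality at $\sigma_\pm$, gives

$$\sum_i\chi_i(\sigma)\ge v(\sigma)-\kappa,\qquad \sum_i\chi_i(\sigma_\pm)\le v(\sigma_\pm)+\kappa. \tag{13}$$

As the $\chi_i$ are convex, $v$ exceeds each of its chords by at most $2\kappa$. Its convex envelope $\hat v$ on $[0,L]$ is the infimum of these chords, so $v-2\kappa\le\hat v\le v$.

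By (12), the right derivative of $\hat v$ has modulus at most $n+4\kappa$ on $[1,L-1]$. Let $T$ consist of $1$, $L-1$, and the first points in this interval at which the right derivative reaches or passes each multiple of $1/M$. Then $|T|\le2M(n+4\kappa)+3$.

Now assume (10), and take $\sigma_\pm=\tau\pm Ms$. The interval $[\sigma_-,\sigma_+]$ lies in $(1,L-1)$, and the slope of $\hat v$ varies on it by at most $1/M$. Therefore

$$v(\sigma_-)+v(\sigma_+)-2v(\tau)\le s+4\kappa .$$

Together with (13) and convexity, this gives

$$\sum_i\big[\chi_i(\sigma_-)+\chi_i(\sigma_+)-2\chi_i(\tau)\big]\le s+8\kappa,\qquad \sum_i\chi_i(\tau)\le v(\tau)+s+3\kappa. \tag{14}$$

Let $\mu_i$ be an index attaining the maximum that defines $\nu_\tau(q_i)$. The $2n$ numbers $\chi_i(\sigma_\pm)-\chi_i(\tau)\mp Msw_i$ are nonnegative. By (14), each is at most $s+8\kappa$.

Let $U$ have columns $q_i/\nu_\tau(q_i)$, ordered by $\mu_i$. Orthogonality at $\sigma_\pm$ proves (11) for $k=\pm1$. In the norm $|\cdot|_\tau$, the columns of $U$ have length at most $\Lambda$. By the second inequality in (14), they span a volume of at least $1/\Lambda$. Hence all singular values of $U$ in this norm are $\asymp1$, which is (11) for $k=0$. □

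Under (10), we use the coordinates $z$ given by $x=x^*+Uz$, and we put

$$G(z)=u(Uz)/t,\qquad \widehat G(z)=\hat u(Uz)/t=\sum_\alpha\widehat G_\alpha z^\alpha .$$

Thus $G$ is convex and $G\ge G(0)=0$. By Lemma 1 and (11), for $k=\pm1$ the matrix $U$ maps a box $|z_i|\le\lambda^{kMw_i}/\Lambda$ into $K_{\lambda^{kM}t}$. On this box $|\widehat G|\le2\lambda^{kM}$, by (7). Markov's inequality on the two boxes gives

$$|\widehat G_\alpha|\le\Lambda\,\lambda^{M|1-w^\top\alpha|}. \tag{15}$$

Using (7) on the larger box, we also obtain

$$|G(z)-\widehat G(z)|\le\lambda^M\qquad\text{for }\|z\|\le\lambda^{-M/d}/\Lambda. \tag{16}$$

If $\|z\|\le\Lambda$, $\|e\|=1$ and $r=\lambda^{M/2}$, then convexity and (16) give

$$r\nabla G(z)^\top e\le G(z+re)-G(z)\le r\nabla\widehat G(z)^\top e+\Lambda r^2 .$$

Consequently,

$$\|\nabla G(z)-\nabla\widehat G(z)\|\le\Lambda\lambda^{M/2}\qquad\text{for }\|z\|\le\Lambda. \tag{17}$$

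For each value $m$ taken by the $\mu_i$, let $V_m$ be the coordinate subspace of the indices with $\mu_i=m$. Let $Q_m$ be the sum of the terms of $\widehat G$ of degree $m$ that involve only these coordinates. Then $\nabla Q_m$ takes its values in $V_m$.

Estimate (15) does not make $\widehat G$ nearly weighted homogeneous with a useful error, since a nonzero value of $|1-w^\top\alpha|$ need not be as large as an inverse polynomial in $d$. The next lemma uses (15) only when this quantity is at least $1/d^2$. Convexity controls the other terms that matter, and this is what keeps the dependence on $d$ polynomial.

**Lemma 5.** *Assume (10). Let $e\in V_m$ be a unit vector, and write $\widehat G(z+re)=\sum_k\psi_k(z)r^k$. Then $Q_m(e)\ge1/\Lambda$, the integer $m$ is even, and all coefficients of the polynomial*

$$z\mapsto\psi_{m-1}(z)-\nabla Q_m(e)^\top z$$

*have modulus at most $\Lambda\eta$.*

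*Proof.* The coefficient of $z^{\alpha'}$ in $\psi_k$ involves only those $\widehat G_\alpha$ with $w^\top\alpha=w^\top\alpha'+k/m$. By (15), its modulus is always at most $\Lambda$. It is at most $\Lambda\lambda^{M/d^2}=\Lambda\eta^d$ in each of the following cases:

- $k>m$;
- $k=m$ and $\alpha'\ne0$;
- $k<m$ and $\alpha'=0$;
- $k=m-1$ and $z^{\alpha'}=z_i$ with $\mu_i\ne m$.

Furthermore, $\psi_m(0)=Q_m(e)$, and the linear terms of $\psi_{m-1}$ in the coordinates of $V_m$ sum to $\nabla Q_m(e)^\top z$.

By Lemma 1 and (11), $G(re)\ge1$ for some $1\le r\le\Lambda$. The estimates above and (16) then give $r^mQ_m(e)\ge1/2$, so $Q_m(e)\ge1/\Lambda$. The same holds for $-e$, so $m$ is even.

It remains to bound the terms of $\psi_{m-1}$ of degree at least two. Fix $z\in[0,1]^n$. For $1\le l<d$, write

$$\delta_l\varphi=\varphi((l+1)z)-2\varphi(lz)+\varphi((l-1)z).$$

Take $r=\pm1/\eta$. By (9), all the points $lz+re$, $0\le l\le d$, lie in the range of (16). Convexity of $G$ gives

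$$0\le\delta_l\,G(\cdot+re)\le r^{m-1}\delta_l\psi_{m-1}+\Lambda|r|^{m-2}+\Lambda\eta^d|r|^d+4\lambda^M .$$

Here the constant term of $\psi_m$ has cancelled. Since $m-1$ is odd and $\eta|r|=1$, the two signs of $r$ together imply $|\delta_l\psi_{m-1}|\le\Lambda\eta$.

Thus the values of $l\mapsto\psi_{m-1}(lz)$ at $l=0,\dots,d$ are within $\Lambda\eta$ of an affine function. By Lagrange interpolation, its coefficients of degree at least two are at most $\Lambda\eta$ in modulus. The nonlinear part of $\psi_{m-1}$ is therefore bounded by $\Lambda\eta$ on $[0,1]^n$, and Markov's inequality finishes the proof. □

We now show that system (5) locates the minimizer.

**Lemma 6.** *Every iteration whose $t$ and $\lambda$ satisfy (10) succeeds.*

*Proof.* The Newton direction is covariant under invertible affine changes of variables. It is unchanged if we add a constant to $F$ or scale $F$ by a positive factor. We therefore express all points, frames and directions in the coordinates $z$, and replace $F$ by $G$. The current point $z_0$ satisfies $\|z_0\|\le\Lambda$.

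*The degrees.* By Lemmas 1, 2 and 4, the matrices $E$ and $\Gamma^{-1}E'$ and their inverses have norm at most $\Lambda$. The same is then true of $A=EX=[b_1,\dots,b_n]$ and $A'=\Gamma^{-1}E'Y^{-1}$. Equation (3) says that

$$A\Omega=\Gamma A'.$$

Comparing singular values gives $|\omega_i|\asymp\lambda^{-Mw_i}$. Hence $|\omega_i|^m\lambda^M\asymp1$ for $m=\mu_i$. For any other $m$, this number or its reciprocal is at least $\lambda^{-M/d}/\Lambda$. As $\mu_i\ge2$ by Lemma 5, the algorithm selects $m_i=\mu_i$.

The same equation gives $|A_{li}|\le\Lambda\lambda^{M(w_i-w_l)}$. Define $\bar b_i$ by setting to zero the coordinates $l$ of $b_i$ with $m_l>m_i$. Then $\|b_i-\bar b_i\|\le\Lambda\eta$. In particular, $[\bar b_1,\dots,\bar b_n]$ and its inverse have norm at most $\Lambda$.

*An ideal recursion.* Define

$$\bar p_i=\bar\Pi_{i-1}\cdots\bar\Pi_1\bar b_i,\qquad \bar g_i=\nabla Q_{m_i}(\bar p_i),\qquad \bar\Pi_i=I-\frac{\bar p_i\bar g_i^\top}{\bar g_i^\top\bar p_i}.$$

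We claim that this is well defined and that $0\ne\bar p_i\in V_{m_i}$. Suppose the claim holds for all $k<i$. Euler's identity and Lemma 5 give $\bar g_k^\top\bar p_k=m_kQ_{m_k}(\bar p_k)>0$ for these $k$, and the recursion gives $\bar g_k^\top\bar p_l=0$ for $k<l\le i$.

The vector $\bar p_i$ is $\bar b_i$ plus a combination of earlier $\bar b_k$. Thus $\|\bar p_i\|\ge1/\Lambda$, and $\bar p_i$ has no component in $V_m$ for $m>m_i$. For $m<m_i$, there are $\dim V_m$ vectors $\bar g_k$ with $m_k=m$. They lie in $V_m$ and are independent by triangularity, so they span $V_m$. They are orthogonal to $\bar p_i$, which therefore has no component in $V_m$ either. This proves the claim.

By homogeneity and Lemma 5, all the $\|\bar\Pi_i\|$ are bounded by one $\Lambda$, whatever the lengths of the $\bar p_i$. Enlarging $\Lambda$ to absorb products of $n$ factors and $d$th powers, we obtain

$$\|\bar p_i\|\asymp1,\qquad\|\bar g_i\|\le\Lambda,\qquad\bar g_i^\top\bar p_i\ge1/\Lambda. \tag{18}$$

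*The computed recursion.* Suppose that $\|p_i-\bar p_i\|\le\delta\le1$. Interpolation is exact for $\widehat G$ and $\nabla\widehat G$. By (16) and (17), the pair $(c_i,g_i)$ is therefore within $\Lambda(\delta+\eta)$ of the coefficient of $r^{m_i-1}$ in $(\widehat G,\nabla\widehat G)(z_0+r\bar p_i)$. Lemma 5 now gives

$$\|g_i-\bar g_i\|+|c_i-\bar g_i^\top z_0|\le\Lambda(\delta+\eta). \tag{19}$$

Put $\epsilon_i=\eta+\max_{k\le i}\|p_k-\bar p_k\|$, with $\epsilon_0=\eta$. By (4), (18) and (19), there is one number $\Lambda_1$ of the form $\Lambda$, independent of $i$, such that $\epsilon_{i-1}\le1/\Lambda_1$ implies

$$g_k^\top p_k\ge\tfrac12\bar g_k^\top\bar p_k\quad(k<i),\qquad \epsilon_i\le\Lambda_1\epsilon_{i-1}.$$

By (9), $\Lambda_1^{n+1}\eta\le1$. Induction gives $\epsilon_n\le\Lambda_1^n\eta\le\Lambda\eta$, and $g_i^\top p_i\ge1/\Lambda$ for all $i$.

The triangular matrix $(g_k^\top p_i)$ thus has an inverse of norm at most $\Lambda$, and so does the matrix with rows $g_k^\top$. By (5) and (19),

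$$|g_i^\top(z_0+h)|=|g_i^\top z_0-c_i|\le\Lambda\eta .$$

Hence $\|z_0+h\|\le\Lambda\eta$. Since $G$ is convex, vanishes at $0$ and is at most 1 on a ball $B(0,1/\Lambda)$, we conclude that $G(z_0+h)\le\Lambda\eta$.

*The test.* The point $z^+$ representing $x^+$ satisfies $G(z^+)\le\Lambda\eta$ and $\|z^+\|\le\Lambda$. Let $\|e\|=1$ and $r=\sqrt\eta$. Convexity, $G\ge0$, (15) and (16) give

$$r\nabla G(z^+)^\top e\le\big[G(z^++re)+G(z^+-re)-2G(z^+)\big]+G(z^+)\le\Lambda\eta .$$

Thus $\|\nabla G(z^+)\|\le\Lambda\sqrt\eta$. The columns of $E^+$ belong to $S(x^+,t)$, so they have length at most $\Lambda$ in the coordinates $z$. By (9), the left side of (6) is at most $\Lambda\sqrt\eta\,t\le\lambda^{2N}t\le\lambda^Nt^+$. □

The main result follows by counting the failures.

**Theorem 7.** *Let $d\ge2$ and $0<\varepsilon\le1/4$, and let Assumptions 1 and 2 hold. Then Algorithm 1 returns a point $x$ with*

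$$f(x)-f^*\le\varepsilon\Delta,\qquad\|x-x_0\|\le2R,$$

*after at most $(nd)^{O(1)}\log\log(\beta/\varepsilon)$ operations.*

*Proof.* Write $\tau=\log(1/t)$. This quantity never decreases. A success with index $J$ sets $t=\theta$, so every executed iteration has $0\le j\le J$.

By Lemma 6, a failure with index $j$ occurs only when $\operatorname{dist}(\tau,T)\le M2^j$. Between two failures with the same index $j\ge1$, there is a success with index $j-1$, which increases $\tau$ by $N2^{j-1}\ge2^j$. A failure with index $0$ increases $\tau$ by 1 or ends the run. Hence there are at most $(2M+1)|T|$ failures with each index.

The index starts at $J$, so the number of successes exceeds the number of failures by at most one. There are therefore $(nd)^{O(1)}(J+1)$ iterations, with $J=O(\log\log(\beta/\varepsilon))$. Lemma 3 bounds the cost of each.

At termination, $u(x-x^*)\le\theta$. In the normalized variables, this gives $f(x)\le F(x^*)+\theta\le f^*+\varepsilon$ and $\|x\|\le\|x^*\|+1\le2$. □

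## 4. CONSEQUENCES

### 4.1. Convex polynomials of arbitrary degree

For a polynomial, Assumption 2 holds with $P=f$. Taking $\beta=1$ gives the bound announced in Section 1.

**Corollary 8.** *Let $f$ be a convex polynomial of degree at most $d$, with $d\geq2$, accessible only through its values and gradients. Suppose that $B(x_0,R)$ contains a minimizer and that $f-f^*\le\Delta$ on this ball. Given $d,x_0,R,\Delta$ and $\varepsilon\in(0,1/4]$, a point with $f(x)-f^*\le\varepsilon\Delta$ can be found in $(nd)^{O(1)}\log\log(1/\varepsilon)$ operations.*

The dependence on $\varepsilon$ is optimal, already for $n=1$ and $d=4$. This is essentially Renegar's lower bound [14], and we include a short argument.

For $f(x)=x^4/4-ax$ with $a=\xi^3$ and $\xi\in[1,2]$, we have $f(x)-f^*\ge(x-\xi)^2/2$. An evaluation costs $O(1)$ arithmetic operations on $a$. Consider a deterministic algorithm with $k$ arithmetic operations and comparisons. On a set of $\xi$ of measure at least $3^{-k}$, its output is one rational function $A_1(a)/A_2(a)$ of degree at most $2^k$. Scale $A_1$ and $A_2$ so that their largest coefficient has modulus 1. Then $A_1(\xi^3)-\xi A_2(\xi^3)$ also has a coefficient of modulus 1. By the Remez inequality [20], its supremum on that set is at least $2^{-O(k2^k)}$, whereas $|A_2(\xi^3)|\le2^{O(2^k)}$. Accuracy $\varepsilon$ therefore requires $k=\Omega(\log\log(1/\varepsilon))$.

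A doubly logarithmic bound also permits exact decisions, whose complexity is listed as unknown in [8]. Recall that PosSLP is the problem of deciding whether an integer given by a division-free arithmetic circuit is positive. Polynomial time with unit-cost rational arithmetic and comparisons decides exactly the languages in $\mathrm P^{\mathrm{PosSLP}}$, a subclass of the counting hierarchy [22].

**Corollary 9.** *Let $f\in\mathbb Z[x_1,\dots,x_n]$ be given by a division-free arithmetic circuit, together with a degree bound $d\geq2$ in unary. Under the promise that $f$ is convex and has degree at most $d$, the sign of $\inf f$ can be determined in polynomial time with a PosSLP oracle.*

*Proof.* If the circuit has size $\ell$, the moduli of the coefficients of $f$ sum to at most $2^{2^{O(\ell)}}$. Consider the sets of real numbers $y$ defined by the three formulas

$$\exists x:\ f(x)\le y;\qquad\exists x:\ \nabla f(x)=0,\ \|x\|^2\le y;\qquad\exists x:\ f(x)\le-1,\ \|x\|^2\le y .$$

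Quantifier elimination [23, Theorem 14.16] describes them by integer polynomials of degree $d^{O(n)}$ with coefficients of bit length $2^{O(\ell)}d^{O(n)}$. Their nonzero finite endpoints thus have modulus strictly between $1/H$ and $H$, where $H=2^{2^{O(\ell+n\log d)}}$. Such an $H$ is obtained by polynomially many squarings.

A convex polynomial that is bounded below attains its infimum [24]. Put $f_1=f+\|x\|^2/(6H^2)$. It follows that:

- $\min f_1\ge1/H$ if $\inf f>0$;
- $0\le\min f_1\le1/(6H)$ if $\inf f=0$;
- $\min f_1\le-5/(6H)$ if $\inf f<0$, including the case $\inf f=-\infty$.

Minimizing $f_1$ to absolute accuracy $1/(6H)$ distinguishes these cases. Its minimizer has norm at most $3H^2\|\nabla f(0)\|$, so Corollary 8 applies with $R$, $\Delta$ and $1/\varepsilon$ of size $H^{O(d)}$. Values and gradients are computed from the circuit in polynomially many arithmetic operations. □

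After clearing denominators, this covers unconstrained problems in the sparse input model of [8].

### 4.2. Superlinear convergence under growth of any finite order

We return to the local setting of [3]. For convex functions, the error bound used there is equivalent to quadratic growth [25]. So for $d=2$, the hypotheses below are those of [3] restricted to convex $f$. Solutions need not be isolated.

**Corollary 10.** *Let $f$ be convex and differentiable on $\mathbb R^n$, and let $\bar x\in\mathcal S$. Suppose that, for known $d\ge2$ and $\mu>0$, the $d$th derivative of $f$ exists and is Lipschitz near $\bar x$, and*

$$f(x)-f^*\ge\mu\operatorname{dist}(x,\mathcal S)^d\quad\text{near }\bar x .$$

*Let $R_0$ be small enough, and let $x_0\in B(\bar x,R_0)$ satisfy $f(x_0)-f^*\le\mu R_0^d$. Then restarts of Algorithm 1 produce points $x_k$ converging to some $\hat x\in\mathcal S$, with*

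$$\|x_k-\hat x\|\le4R_k,\qquad R_{k+1}\le R_k^{1+1/(4d^2)} .$$

*For $0<\delta\le1/4$, distance $\delta$ from $\hat x$ is reached in $(nd)^{O(1)}(\log\log(1/\delta))^2$ operations.*

*Proof.* Suppose that $f(x_k)-f^*\le\mu R_k^d$ and $x_k\in B(\bar x,5R_0)$. Let $\rho$ be the smallest $\lambda_j$ with $\lambda_j^{2d^2}\ge R_k$. Then $\rho\le\min\{1/2,R_k^{1/(4d^2)}\}$. Run Algorithm 1 from $x_k$ with

$$R=R_k,\qquad\Delta=\mu R_k^d,\qquad\beta=R_k^{-d},\qquad\varepsilon=\rho^d .$$

Assumption 1 follows from the growth condition and continuity.

The ball in Assumption 2 has radius at most $6R_k^{1-1/(4d)}$. Let $P$ be the Taylor polynomial of degree $d$ at $x_k$. On this ball, $|f-P|/(\varepsilon\Delta)$ is at most a constant, independent of $k$ and $R_0$, times

$$R_k\,\rho^{-d(d+3)/2}\le R_k^{3/8}.$$

So Assumption 2 holds when $R_0$ is small.

Set $R_{k+1}=\rho R_k$. Theorem 7 gives a point $x_{k+1}$ with $f(x_{k+1})-f^*\le\mu R_{k+1}^d$ and $\|x_{k+1}-x_k\|\le2R_k$. Since $R_{k+1}\le R_k/2$, the iterates stay in $B(\bar x,5R_0)$ and converge as stated. Reaching distance $\delta$ takes $O(d^2\log\log(1/\delta))$ restarts, each of cost $(nd)^{O(1)}\log\log(1/\delta)$. □

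By the Łojasiewicz inequality, every convex real-analytic function satisfies these smoothness and growth conditions at each of its minimizers, for some $d$ and $\mu$.

## 5. CONCLUSION

Convex polynomials can be minimized at doubly logarithmic arithmetic cost without any regularity of the solution, with a factor that is polynomial in both the dimension and the degree. The method uses only values and gradients, and it tolerates a departure from a polynomial of the order of the target accuracy.

This is a complexity result in exact arithmetic. The exponent of $nd$ is large, we have not optimized it, and we make no claim about floating point performance. It remains open whether the dependence on $d$ can be made polylogarithmic, and whether the square in Corollary 10 can be removed.

## REFERENCES

1. D.-H. Li, M. Fukushima, L. Qi, and N. Yamashita. Regularized Newton methods for convex minimization problems with singular solutions, *Computational Optimization and Applications*, **2004**, *28*, 131–147.
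2. M.-C. Yue, Z. Zhou, and A. M.-C. So. On the quadratic convergence of the cubic regularization method under a local error bound condition, *SIAM Journal on Optimization*, **2019**, *29*, 904–932.
3. V. V. Nguyen and N. N. Tran. Inexact regularized Newton method for unconstrained optimization with rapid rate of convergence, *Quy Nhon University Journal of Science*, **2022**, doi:10.52111/qnjs.2022.16107.
4. Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096.
5. C.-p. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions, arXiv:2602.10470.
6. N. Doikov and Yu. Nesterov. Local convergence of tensor methods, *Mathematical Programming*, **2022**, *193*, 315–336.
7. A. Leykin, J. Verschelde, and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems, *Theoretical Computer Science*, **2006**, *359*, 111–122.
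8. L. Slot, D. Steurer, and M. Wiedmer. Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440.
9. Yu. Nesterov. Quartic regularity, preprint, 2022.
10. D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Fast algorithms for $\ell_p$-regression, *Journal of the ACM*, **2024**, *71*.
11. J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae, *SIAM Journal on Computing*, **1992**, *21*, 1008–1025.
12. Y. Ye. Combining binary search and Newton's method to compute real roots for a class of real functions, *Journal of Complexity*, **1994**, *10*, 271–280.
13. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
14. J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials, *Journal of Complexity*, **1987**, *3*, 90–113.
15. J. Bruna, A. Nagel, and S. Wainger. Convex hypersurfaces and Fourier transforms, *Annals of Mathematics*, **1988**, *127*, 333–365.
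16. H. Schulz. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, *Indiana University Mathematics Journal*, **1991**, *40*, 1267–1275.
17. U. Betke and M. Henk. Approximating the volume of convex bodies, *Discrete & Computational Geometry*, **1993**, *10*, 15–21.
18. S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming*, **1996**, *74*, 79–120.
19. M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems, *Journal of Research of the National Bureau of Standards*, **1952**, *49*, 409–436.
20. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*, Springer, 1995.
21. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
22. E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P. B. Miltersen. On the complexity of numerical analysis, *SIAM Journal on Computing*, **2009**, *38*, 1987–2006.
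23. S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, Springer, second ed., 2006.
24. E. G. Belousov and D. Klatte. A Frank–Wolfe type theorem for convex polynomial programs, *Computational Optimization and Applications*, **2002**, *22*, 37–48.
25. D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods, *Mathematics of Operations Research*, **2018**, *43*, 919–948.
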